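# MergePool: Near-Optimal Online Ranker Evaluation with a Changing Pool of Rankers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online ranker evaluation is usually modeled as a dueling bandit problem over a fixed set of $K$ rankers, for which regret linear in $K$ is attainable. In a search engine, however, rankers are continually added, retired and retrained. Starting the evaluation again after each of $S$ changes multiplies the regret bound by $S$.

We determine the minimax regret of this problem up to logarithmic factors. We assume that the schedule of changes is fixed in advance and that each pool has a Condorcet winner with a known margin $\Delta\le 1/100$. No transitivity is assumed. Over $T$ time-steps, our method *mergePool* has expected regret $\tilde O(\min\{H,\sqrt{KSH}\})$, where $H=\min\{T,(K+S)/\Delta^2\}$, and we prove a matching lower bound. We then show that the direction of change determines the exponent of the margin. If each pool lasts long enough to be evaluated and $K,S\ge1/\Delta^2$, the optimal regret per ranker is of order $1/\Delta$ when rankers only arrive, $1/\Delta^{4/3}$ when they only depart, and $1/\Delta^2$ when they do both.

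**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**Keywords:** Evaluation; dueling bandits; minimax regret

## 1. INTRODUCTION

A search engine has to decide which of its candidate rankers serves users best. Interleaved comparisons let the users decide: the results of two rankers are combined into one list, and the clicks give a noisy verdict on the pair. Since every comparison involving a poor ranker is shown to a real user, the pairs should be chosen to keep the total *regret* small. This is the *dueling bandit* problem [20].

The obstacle at large scale is that $K$ rankers give rise to about $K^2$ unknown preferences. Zoghi, Whiteson and de Rijke [23] addressed it with mergeRUCB, which compares rankers in small batches and merges the survivors. Its regret bound is $O(K\log T/\Delta_{\min}^2)$, where $\Delta_{\min}$ is the smallest nonzero gap between any two rankers. Later work achieved $O(K\log T/\Delta)$ without merging, where $\Delta$ is the smallest gap of the best ranker [16]. For a fixed pool, relative feedback therefore costs about as much as absolute feedback.

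In practice the pool is not fixed. The experimentation platforms that motivated mergeRUCB run hundreds of experiments at once [10], and experiments start and end all the time. This brings the quadratic cost back: if a pool of $K$ rankers undergoes $K$ changes, restarting an optimal algorithm gives a bound of order $K^2/\Delta$. A scalable method has to reuse what it has learned. This is delicate, because the reason for rejecting a ranker may leave the pool, and a new winner changes the cost of every comparison.

In this paper, we determine how much can be reused. Table 1 summarizes the answer for long horizons.

**Table 1: Minimax regret up to logarithmic factors, for pools of size at most $K$, at most $S$ changes and $N=K+S$. Each pool has a Condorcet winner with known margin $\Delta\le1/100$ and lasts long enough to be evaluated (A1 and A2 in §5).**

| Changes | Regret | Per ranker, if $K,S\ge1/\Delta^2$ |
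|---|---|---|
| Arrivals only | $K/\Delta$ | $1/\Delta$ |
| Departures only | $\min\{K\sqrt S/\Delta,\ K/\Delta^{4/3}\}$ | $1/\Delta^{4/3}$ |
| Both | $\min\{\sqrt{KSN}/\Delta,\ N/\Delta^2\}$ | $1/\Delta^2$ |

With absolute feedback, regret $\tilde O(1/\Delta)$ per ranker is attainable in all three rows (cf. §3). The equivalence between the two kinds of feedback thus fails once rankers can leave.

Our contributions are as follows:

1. We propose mergePool (cf. §4) and prove that it is minimax optimal up to logarithmic factors, for every horizon and with no restriction on the timing of changes (cf. Theorem 1).
2. We prove the three rates in Table 1 (cf. Theorem 2). Among the upper bounds, only $K/\Delta^{4/3}$ requires the pool to change slowly.
3. We show that the margin need not be known if all pairs of rankers are separated by it. Without either this knowledge or such a separation, regret $\Omega(KS)$ is unavoidable (cf. Theorem 3).

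Hence the two features of the mergeRUCB bound that were later removed, the squared gap and the dependence on gaps between losers, both return when the pool changes.

## 2. PROBLEM SETTING

Ranker $i$ beats ranker $j$ in a comparison with an unknown probability $p_{ij}=1-p_{ji}$, independently of the past. We write $\Delta_{ij}=p_{ij}-\frac12$. For distributions $x,y$ over rankers, we write $\Delta(x,y)=\sum_{i,j}x(i)y(j)\Delta_{ij}$, identifying a ranker with its point mass.

At each time-step $t=1,\dots,T$, the algorithm is shown a nonempty *pool* $A_t$ and compares two of its members $i_t,j_t$, which may be equal. The sequence of pools is fixed in advance but is not known to the algorithm. Pools have size at most $K$, where $K\ge2$.

A *change* is the arrival or departure of one ranker after the first time-step. Several changes may occur at once. Retraining a ranker counts as a departure and an arrival, and a ranker that returns is treated as new. There are at most $S$ changes, where $S\ge1$, so at most $N=K+S$ rankers ever appear. When rankers only arrive or only depart, we take $S\le K$. An *epoch* is a maximal run of time-steps with the same pool.

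We assume that each pool has a Condorcet winner $w_t$ with *margin* $\Delta$, meaning that $\Delta_{w_tj}\ge\Delta$ for all other $j\in A_t$. The remaining preferences may contain ties and cycles. Cumulative regret is

$$R_T=\sum_{t=1}^T\frac{\Delta_{w_ti_t}+\Delta_{w_tj_t}}2 .$$

Algorithms are given $K$, $S$, $T$ and, except in Theorem 3, $\Delta$. The notation $\tilde O$ and $\tilde\Theta$ hides factors polynomial in $\ln(NT)$.

## 3. RELATED WORK

*Interleaved filter* [20] and *beat the mean* [21] evaluate a fixed pool under transitivity assumptions. *RUCB* [24] and *RMED* [11] need only a Condorcet winner, but their bounds contain terms at least quadratic in $K$. MergeRUCB [23] removes these terms, and Saha and Gaillard [16] obtain expected regret $O(\sum_{j\ne w}\log T/\Delta_{wj})$. Restarting their algorithm in every epoch gives $O(SK\log T/\Delta)$ in our setting.

The closest earlier work is on *sleeping dueling bandits* [15], where arbitrary subsets of $N$ totally ordered rankers are available. If all gaps are at least $\Delta$, the bound obtained there has leading term $O(N^2\log T/\Delta)$. The accompanying lower bound presents every pair in turn, so it uses quadratically many changes. Our bounds are nearly linear in $K+S$ for fixed $\Delta$, and do not require a total order.

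In *non-stationary dueling bandits*, the whole matrix may change $S$ times without notice. Saha and Gupta [17] show that the minimax regret is then $\tilde\Theta(\sqrt{KST})$. Theorem 1 shows that announced changes of single rankers are just as costly until time $N/\Delta^2$, after which regret grows only polylogarithmically.

With *absolute feedback*, changing pools are covered by sleeping [9] and mortal [4] bandits. If one always plays the available ranker with the highest upper confidence bound, as in [9], its $n$-th play costs $\tilde O(n^{-1/2})$ and is suboptimal only if $n=\tilde O(1/\Delta^2)$. The total is $\tilde O(N/\Delta)$.

*Knockout tournaments* with repeated noisy comparisons go back at least to Feige et al. [7], and Mohajer et al. [13] combine them with a heap to extract the top rankers. Our brackets are the classical structure behind binomial queues [18], and by themselves they give the upper bound $\tilde O(N/\Delta^2)$. What is new is the matching lower bound, together with the optimal improvements for small margins and for changes in one direction.

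Our screening routine uses several known ideas: self-play [1, 5], comparisons with a mean opponent [21], the multiplicative update of [3], the time-selection weights of [2], and a floor on the weights in the spirit of [8]. Hiding a ranker that beats the apparent winner is a known device for lower bounds [6, 17].

## 4. METHOD

There are two ways to reject a ranker. *Screening* tests it against a mixture of strong rankers. This is cheap, but one departure can invalidate the evidence against the whole pool. A *match* tests it against a single opponent. This evidence is durable, because a knockout gives each ranker few victims, but a match between two similar, poor rankers is expensive. MergePool uses screening to decide which matches it can afford.

Throughout, $L=10\ln(NT)$ and $\lambda=\lfloor\log_2K\rfloor+1$.

### 4.1 Screening

The *outcome* of comparing $i$ with $j$ is $+\frac12$ if $i$ wins and $-\frac12$ otherwise. Algorithm 1 proceeds in *trials* of three comparisons, and makes trials only while at least two rankers are live.

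**Algorithm 1** Screen$(U,\varepsilon,u)$

**Input:** a set $U$ of live rankers, ordered by time of entry, with ties broken arbitrarily; $\varepsilon\le\frac13$; a bound $u$ on the number of rankers that ever enter $U$.

1. Each ranker enters with weight $\omega_i=1$ and score $\sigma_i=0$.
2. Repeat for $\lceil uL^2/\varepsilon^2\rceil$ trials:
   - Let $\pi(i)\propto1/j$ if $i$ is the $j$-th newest member of $U$, and let $x(i)\propto\pi(i)\omega_i$.
   - Draw $I,I'\sim\pi$ and $J\sim x$ independently.
   - Compare $(I,J)$, $(I,I')$ and $(J,I')$, with outcomes $X$, $Y$ and $Z$.
   - Set $\omega_I\leftarrow\max\{1,\ \omega_I(1+\varepsilon(X+Y-Z))\}$ and $\sigma_I\leftarrow\sigma_I+X+\varepsilon$.
   - If $\sigma_I<-L/\varepsilon$, remove $I$ from $U$.
3. Return $U$.

Screening alone suffices when rankers only arrive. The algorithm **Grow** runs Screen with $u=K$ and $\varepsilon=\frac14,\frac18,\dots$ in turn. Each run starts from the whole current pool and adds arrivals to $U$. When one ranker is live, Grow compares it with itself until the next arrival. A trial cut short by a change is discarded.

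The routine **Find**$(E)$ does the same on a fixed set $E$, with $u=|E|$, and returns as soon as one ranker is live.

### 4.2 Merging

We partition the pool into *brackets*. A bracket of rank $r$ consists of $2^r$ rankers together with a completed knockout among them, whose victor is the *champion*. Every new ranker forms a bracket of rank 0.

A *match* consists of $\lceil8L/\Delta^2\rceil$ comparisons and is decided by majority. A match between two champions of equal rank *merges* their brackets. When a ranker departs, we erase the matches on the path from its leaf to the root. This *splits* a bracket of rank $r$ into brackets of ranks $0,\dots,r-1$.

**Algorithm 2** mergePool

Set $H=\min\{T,N/\Delta^2\}$ and $\gamma=\sqrt{KS/H}$. At the start of each epoch, abandon any unfinished screen or match and do the following.

1. Update the brackets, and let $U$ be the set of champions.
2. While $|U|>1$:
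   - If $\gamma\le\frac13$, let $G=\text{Screen}(U,\gamma,|U|)$, stopping early if one ranker is live. Otherwise let $G=U$.
   - If $|G|\le|U|/2$, set $U=G$.
   - Otherwise play a *round*. Form as many pairs of equal rank in $G$ as possible and pair the rest arbitrarily, with at most one bye. Play these matches one after another in uniformly random order, merging after each match of equal ranks. Let $U$ consist of the victors and the bye.
3. Compare the remaining ranker with itself until the pool changes.

### 4.3 Shrinking pools

If rankers only depart, every future winner is already present. A ranker that is too costly to match can then be tested against these future winners in advance. Algorithm 3 keeps short lists in which to look for them.

Here we set $\gamma=\Delta^{2/3}$. A *probe* consists of $\lceil8L/\gamma^2\rceil$ comparisons of two distinct rankers. Ranker $j$ *dominates* $i$ if it wins a fraction at least $\frac12+\frac\gamma2$ of their probe. Each pair is probed at most once and matched at most once, when the result is first needed, and the result is stored.

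Once the current winner $w$ is known, we call a ranker *cheap* if $w$ does not dominate it. In particular, $w$ is cheap. We say that $j$ *defeats* $i$ if $j$ dominates $i$, or if both are cheap and $j$ wins their match.

Let $n_k=K/(4\lambda)^k$, and let $d$ be the largest $k$ with $n_k\ge80\lambda$, or 0 if there is none. For each *level* $k<d$, let $h_k=n_{k+1}/40$. Then $h_k\ge2\lambda$ and $n_d\le320\lambda^2$.

To *estimate* the fraction of a set that has some property, we test $O(\lambda^2L)$ random members, enough for an error of at most $1/(160\lambda)$ with probability $1-2e^{-L}$. For a set of size at most $n_k$, this gives the corresponding count to within $h_k$. All stored sets lose their departed members automatically.

**Lists.** We maintain lists $\Lambda_0,\dots,\Lambda_d$, where $\Lambda_0$ is the pool, and working sets $V_k\subseteq\Lambda_k$.

- **Rebuild**$(k)$. Remove from $V_k$, simultaneously, all rankers estimated to be defeated by at least $2h_k$ members of $V_k$. If now $|V_k|\le40h_k$, set $\Lambda_{k+1}=V_k$. Otherwise let $\Lambda_{k+1}$ consist of the members of $V_k$ estimated to dominate at least half of $V_k$.

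**Candidates.** Level $k$ also has a base set $E_k$, a *panel* $W_k$ and a set $P_k$ of *parked* rankers. At any moment, $C_k$ denotes the set of champions outside $P_0\cup\dots\cup P_{k-1}$.

- **Park**$(k)$. Let $P_k$ consist of the members of $E_k$ estimated to be dominated by at least two thirds of $W_k$.
- **Reset**$(k)$. While $C_k$ has two cheap members of equal rank, match them and merge their brackets. Set $E_k=C_k$. Let $W_k$ consist of the members of $\Lambda_k$ estimated to dominate all but at most $2h_k$ members of $E_k$. Call Park$(k)$.

Level $k$ is *crowded* if splits have created at least $h_k$ brackets since the last Reset$(k)$. It is *stale* if it is crowded, or if at least half of the panel used in the last Park$(k)$ has departed.

**Algorithm 3** Shrink

At the start of each epoch, do the following.

1. Update the brackets. Let $k^*$ be the least stale level, or $d$ if there is none. In the first epoch let $k^*=0$.
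2. Set $w=\text{Find}(C_{k^*})$.
3. For $k=0,\dots,d-1$:
   - If this is the first epoch, or $\Lambda_k$ was just rebuilt, or at least $h_k$ rankers have departed since $V_k$ was last initialized, initialize $V_k=\Lambda_k$ and call Rebuild$(k)$.
   - Otherwise, if $w\notin\Lambda_{k+1}$, call Rebuild$(k)$.
4. For $k=k^*,\dots,d-1$: call Park$(k)$ if $k=k^*$, this is not the first epoch, $W_k$ is nonempty and level $k$ is not crowded. Otherwise call Reset$(k)$.
5. Compare $w$ with itself until the pool changes.

## 5. PERFORMANCE GUARANTEES

We use two assumptions. The second is needed only where it is stated.

**A1.** Every pool has a Condorcet winner with margin $\Delta$, where $0<\Delta\le1/100$.

**A2.** Every epoch lasts at least $m$ time-steps, where $m\ge K\Delta^{-2}(\ln NT)^c$ and $T\ge(S+1)m$. Here $c$ is a sufficiently large absolute constant.

Assumption A2 says that there is enough traffic to finish evaluating one pool before it changes.

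**THEOREM 1.** *Under A1, let $H=\min\{T,N/\Delta^2\}$. Then mergePool satisfies*

$$\mathbf E R_T=\tilde O\big(\min\{H,\sqrt{KSH}\}\big),$$

*and every algorithm has expected regret $\Omega(\min\{H,\sqrt{KSH}\})$ on some instance.*

**THEOREM 2.** *Over the instances satisfying A1 and A2, the minimax expected regret is*

- *(a) $\tilde\Theta(K/\Delta)$ if rankers only arrive;*
- *(b) $\tilde\Theta(\min\{K\sqrt S/\Delta,\ K/\Delta^{4/3}\})$ if rankers only depart;*
- *(c) $\tilde\Theta(\min\{\sqrt{KSN}/\Delta,\ N/\Delta^2\})$ if they may do both.*

*The upper bounds in (a) and (c) hold without A2. The lower bounds hold even if the sequence of pools is known.*

The lower bounds in both theorems use totally ordered rankers with all gaps at least $\Delta$. For $S\le K$, the one in (c) uses a fixed set of challengers and a single incumbent that is repeatedly retrained.

**THEOREM 3.** *(i) If all distinct rankers that share a pool satisfy $|\Delta_{ij}|\ge\Delta$, the upper bounds above are attainable, under their stated assumptions, without knowing $\Delta$.*

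*(ii) For all $K$ and $S$, there are a sequence of pools and finitely many preference matrices with the following property. Under each matrix every pool has a Condorcet winner, and under the first matrix the margin is $\frac14$. If each pool lasts $m$ time-steps and an algorithm has expected regret $o(m)$ under every matrix, then it has expected regret $\Omega(KS)$ under the first matrix for all large $m$.*

By contrast, an algorithm that is told the margin has regret $\tilde O(K+S)$ under that first matrix.

We prove the upper bounds in §5.1–5.3, the lower bounds in §5.4, and Theorem 3 in §5.5.

### 5.1 Screening and growing pools

All upper bounds rest on the following lemma. For trial $n$, let $w_n$ be the current winner and let

$$\rho_n=\Delta(w_n,x_n)+\Delta(w_n,\pi_n).$$

Both terms are nonnegative, and the conditional expected regret of the trial is at most $2\rho_n$. We count only completed trials. Since the schedule is fixed, whether a trial is completed is determined by its starting time. Discarded trials cost $O(\min\{S,T\})$ in total, which is within all of our bounds.

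**LEMMA 4.** *Consider a run of Screen whose initial set contains the current winner, during which no ranker departs and all arrivals are added to $U$. With probability at least $1-4NTe^{-L}$, the current winner is always live and, for all $n$,*

$$\sum_{k\le n}\rho_k\le7\varepsilon n+6uL^2/\varepsilon .$$

*In particular, the sum over the run is $O(uL^2/\varepsilon)$, and if all trials are made, the average of $\rho_k$ is at most $13\varepsilon$.*

PROOF. We use Ville's inequality four times: a nonnegative supermartingale ever exceeds $e^L$ times its initial value with probability at most $e^{-L}$.

*The winner stays live.* Because the pool only grows, a ranker that is the winner at some point of the run has been the winner since it entered. While $w$ is the winner, $\mathbf E[X\mid I=w]\ge0$, so $e^{-\varepsilon\sigma_w}$ is a supermartingale by Hoeffding's lemma. Hence, except with probability $Ne^{-L}$, no ranker is removed while it is the winner.

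*The weights stay bounded.* Let $\Gamma=X+Y-Z$, so that $|\Gamma|\le\frac32$ and $|\varepsilon\Gamma|\le\frac12$. Given the past and $I=i$, the mean of $\Gamma$ is

$$g_n(i)=\Delta(i,x_n)+\Delta(i,\pi_n)-\Delta(x_n,\pi_n).$$

Since $\Delta(x_n,x_n)=0$, we have $\sum_ix_n(i)g_n(i)=0$, and therefore $\sum_i\pi_n(i)\omega_ig_n(i)=0$. Let $\Phi_n$ be the total weight of all rankers after $n$ trials, counting those that have not entered with weight 1. The floor adds at most 1 per trial, so $\Phi_n+T-n$ is a nonnegative supermartingale. Except with probability $e^{-L}$, all weights thus remain in $[1,e^{2L}]$. On any interval of trials, this gives

$$\prod_{k:I_k=i}(1+\varepsilon\Gamma_k)\le e^{2L}.$$

*No ranker gains much.* For $|y|\le\frac12$ we have $1/(1+y)\le1-y+2y^2$. Consequently, for each ranker $i$ and each starting trial,

$$\exp\Big(\varepsilon\sum_k\pi_k(i)\big(g_k(i)-5\varepsilon\big)\Big)\Big/\prod_{k:I_k=i}(1+\varepsilon\Gamma_k)$$

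is a supermartingale. Except with probability $NTe^{-L}$, it follows that for every $i$ and every interval,

$$\sum_k\pi_k(i)\big(g_k(i)-5\varepsilon\big)\le3L/\varepsilon. \tag{1}$$

To remove the factor $\pi_k(i)$, fix a winner $w$ and the trials in which it is the winner. Put $a_k=1/\pi_k(w)$, and let $f_k$ be the summand in (1) for $i=w$. Applying (1) to each maximal interval of $\{k:a_k>y\}$ gives

$$\sum_ka_kf_k=\int_0^\infty\sum_{k:a_k>y}f_k\,dy\le\frac{3L}\varepsilon\Big(a_{\rm first}+\sum_k(a_{k+1}-a_k)_+\Big).$$

If $w$ is the $j$-th newest live ranker, then $a_k=j(1+\frac12+\dots+\frac1{|U|})$. Regard the rankers as entering one at a time. This quantity is at most $L$ when $w$ enters, grows by at most $2+\ln K\le L$ with each later entry, and does not grow with removals. The next winner enters after the last trial in which $w$ is the winner, so each entry is charged to at most one winner. Summing over winners,

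$$\sum_{k\le n}g_k(w_k)\le5\varepsilon n+3uL^2/\varepsilon. \tag{2}$$

*The live rankers do not lose much.* The conditional mean of $-X_k$ is $\Delta(x_k,\pi_k)$. By Hoeffding's lemma and Ville's inequality, except with probability $e^{-L}$,

$$\sum_{k\le n}\Delta(x_k,\pi_k)\le-\sum_{k\le n}X_k+\varepsilon n+L/\varepsilon .$$

The scores add up to $\sum_{k\le n}X_k+\varepsilon n$, and the removal rule keeps each of them above $-2L/\varepsilon$. The right-hand side is therefore at most $2\varepsilon n+3uL/\varepsilon$. Adding (2) completes the proof, because $\rho_k=g_k(w_k)+\Delta(x_k,\pi_k)$. □

We call an execution *good* if:

- every run of Screen that meets the hypothesis of Lemma 4 meets its conclusion;
- the winning frequency of every completed match is within $\Delta/4$ of its mean, and that of every probe is within $\gamma/4$;
- every estimate is within its tolerance.

For Shrink, we regard the results of the match and the probe of every pair as drawn beforehand, and require the second condition for all pairs. Domination is then a fixed relation. By Lemma 4, Hoeffding's inequality and a union bound, the execution is good with probability $1-O(1/T)$. The other executions contribute $O(1)$ to the expected regret, so we restrict attention to good ones.

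PROOF OF THE UPPER BOUND IN THEOREM 2(a). In any trial $\pi(w)\le\frac23$, so $\rho_n\ge\Delta/3$. By Lemma 4, a run can make all of its trials only if $\varepsilon\ge\Delta/39$. Hence every run that Grow starts has $\varepsilon\ge\Delta/78$. Summing over the runs gives expected regret $O(KL^2/\Delta)$. □

The same argument shows that, if $E$ contains the winner, Find$(E)$ returns it within $O(|E|L^2/\Delta^2)$ time-steps, at an expected regret of $O(|E|L^2/\Delta)$.

### 5.2 General pools

PROOF OF THE UPPER BOUND IN THEOREM 1. Every match recorded in a bracket is between current members of the pool. By A1, the current winner has lost none of them, so it is a champion. It survives all screens and matches of the epoch, and Step 3 incurs no regret.

We first count matches. The number of brackets starts at no more than $K$, grows by at most $\lambda$ per change and falls by one per merge. There are thus at most $K+S\lambda$ merges. Each pass through the loop reduces $|U|$ to at most $\lceil|U|/2\rceil$, so an epoch has at most $\lambda$ rounds. There are $\lambda$ possible ranks, so a round has at most $\lambda$ matches of unequal ranks. At most one match is abandoned per epoch. Altogether there are $O(N\lambda^2)$ matches, and they occupy

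$$O\big(\min\{T,\ N\lambda^2L/\Delta^2\}\big)=\tilde O(H)$$

time-steps. If $\gamma>\frac13$, there are no screens and $H\le3\sqrt{KSH}$, so the bound follows.

Now let $\gamma\le\frac13$. The sets screened in one epoch have total size at most $3K$. By Lemma 4, all screens together cost $O(SKL^2/\gamma)$.

A round is played only if the preceding screen made all of its trials and $|G|>|U|/2$. In each of those trials, every $i\in G$ had $\pi(i)\ge1/(|U|L)$. Lemma 4 therefore gives

$$\sum_{i\in G}\Delta_{wi}\le13\gamma L|U|\le26\gamma L|G| .$$

Condition on any history up to the start of the round for which this holds. The duration of the round is then determined, because the schedule and the length of a match are fixed. At each of its time-steps, the pair being compared is uniform among the $\lfloor|G|/2\rfloor\ge|G|/3$ pairs. The expected regret per time-step is thus at most $39\gamma L$.

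The total is $\tilde O(SK/\gamma+\gamma H)=\tilde O(\sqrt{KSH})$, and $\sqrt{KSH}=\gamma H\le H$. □

Since $H\le N/\Delta^2$, this also gives the upper bound in Theorem 2(c) and the first term in Theorem 2(b).

### 5.3 Shrinking pools

It remains to show that Shrink has regret $\tilde O(K/\Delta^{4/3})$. The idea is that work at level $k$ involves $\tilde O(n_k)$ probes and matches, and is needed only $\tilde O(K/n_k)$ times. For now, suppose that the pool never changes during Steps 1–4. We justify this at the end.

In a good execution, a ranker that has been dominated or defeated by $j$ is not the winner of any pool containing $j$. Moreover, a cheap ranker $i$ has $\Delta_{wi}\le\gamma$. The next two lemmas are proved together, by induction over the epochs. In each epoch, Step 2 is correct by the state left by the preceding epochs, Step 3 relies on Step 2, and Step 4 relies on both.

**LEMMA 5.** *After Step 3, each $\Lambda_k$ contains the winner and has size at most $n_k$. If $\alpha_k$ is the number of times $\Lambda_k$ is built, with $\alpha_0=1$, then $n_k\alpha_k\le160\lambda K$.*

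PROOF. We use induction on $k$ and write $h=h_k$. Call the time between consecutive initializations of $V_k$ a *period*. During a period, $\Lambda_k$ is not rebuilt and fewer than $h$ rankers depart. A ranker removed from $V_k$ was defeated by at least $h$ members of the pool, so it is not the winner in that period. Hence $V_k$ always contains the winner.

Let $V$ be the set that survives a call to Rebuild$(k)$. Each of its members is defeated by fewer than $3h$ others. Of any two cheap members, one defeats the other. So $V$ has at most $6h+1\le7h$ cheap members.

If $|V|\le40h=n_{k+1}$, then $\Lambda_{k+1}=V$ has both required properties. Otherwise the winner dominates at least $|V|-7h\ge|V|/2+h$ members of $V$, and is listed. Every listed ranker dominates at least $|V|/2-h\ge|V|/4$ members, and $V$ contains at most $3h|V|$ dominations. So $|\Lambda_{k+1}|\le12h\le n_{k+1}$.

Suppose that the next call to Rebuild$(k)$ is in the same period. The new winner lies in $V$ but was not listed. Thus $|V|>40h$, and the new winner dominates fewer than $|V|/2+h$ members of $V$. The others are now cheap, and at most $7h$ of them survive. The new surviving set therefore has size at most $|V|/2+8h\le0.7|V|$. It follows that a period has at most $2\lambda$ calls.

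There are at most $\alpha_k+K/h$ periods, so

$$n_{k+1}\alpha_{k+1}\le2\lambda n_{k+1}(\alpha_k+K/h)=\tfrac12n_k\alpha_k+80\lambda K\le160\lambda K.\qquad\square$$

**LEMMA 6.** *Whenever $C_k$ is passed to Find or used by Reset$(k)$, it contains the winner and has size at most $n_k$. Reset$(k)$ and Park$(k)$ are called $\tilde O(K/n_k)$ times.*

PROOF. The set $C_0$ of all champions has both properties. Suppose that $C_k$ has them when Reset$(k)$ is called. After the merges, its cheap members have distinct ranks, so there are at most $\lambda\le h_k$ of them. The winner lies in $\Lambda_k$ by Lemma 5, so it joins the panel. In particular, the panel is nonempty.

Each panel member fails to dominate at most $3h_k$ members of $E_k$. After any call to Park$(k)$, an unparked member of $E_k$ escapes domination by at least a sixth of the panel. By double counting, at most $18h_k$ members of $E_k$ are unparked. A parked ranker is dominated by at least half of the panel. While the level is not stale, one of these rankers is still present, so the winner is not in $P_k$.

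Any call to Park at a level $j<k$ is followed by Reset$(k)$. Between resets, a ranker can therefore join $C_k$ only by becoming a champion in a split. While level $k$ is not stale, this gives $|C_{k+1}|\le18h_k+h_k\le n_{k+1}$. No level $j<k^*$ is stale in Step 2, and Step 4 restores the remaining levels in order. This proves the first claim.

Let $\beta_k$ be the number of calls to Reset$(k)$, with $\beta_{-1}=0$. Between consecutive calls to Park$(k)$ with no intervening reset, the panel at least halves. So Park$(k)$ is called at most $\lambda\beta_k$ times. The total number of departures, merges and brackets created by splits is $O(\lambda K)$.

Every call to Reset$(k)$ falls under one of the following cases.

1. *It follows a call to Park$(k-1)$ in the same epoch.* This happens at most $\lambda\beta_{k-1}$ times.
2. *It is the first call, or $\Lambda_k$ has been rebuilt since the previous call.* This happens at most $\alpha_k$ times.
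3. *The level is crowded.* This happens $O(\lambda K/h_k)$ times.
4. *None of the above holds, and the whole panel has departed.* The current winner was in $\Lambda_k$ at the previous reset, but did not join the panel. It therefore fails to dominate more than $h_k$ members of the base set chosen then. Consider those of them that have neither departed nor lost a merge by the end of the new reset. They are cheap members of $C_k$, so there are at most $\lambda\le h_k/2$ of them. Hence at least $h_k/2$ departures and merges occur between the ends of the two resets. This case also happens $O(\lambda K/h_k)$ times.

Since $n_k/h_k=160\lambda$, we obtain

$$n_k\beta_k\le\tfrac14n_{k-1}\beta_{k-1}+n_k\alpha_k+O(\lambda^2K).$$

By Lemma 5, $n_k\beta_k=O(\lambda^2K)$. □

PROOF OF THE UPPER BOUND IN THEOREM 2(b). A call to Rebuild, Reset or Park at level $k$ uses $\tilde O(n_k)$ probes and matches. There are at most $\lambda$ levels, so Lemmas 5 and 6 bound their total number by $\tilde O(K)$.

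A probe costs $O(L/\gamma^2)$. Every match is between cheap rankers and costs $O(\gamma L/\Delta^2)$. With $\gamma=\Delta^{2/3}$, both costs are $O(L/\Delta^{4/3})$.

A call to Find$(C_k)$ with $k<d$ is followed by Park$(k)$. There are at most $K$ calls to Find$(C_d)$, each on at most $320\lambda^2$ rankers. The sets passed to Find thus have total size $\tilde O(K)$, and these calls cost $\tilde O(K/\Delta)$.

Finally, the same counts show that Steps 1–4 occupy $\tilde O(K/\Delta^2)$ time-steps over all epochs together. By A2 and induction over the epochs, they always finish before the pool changes. Running Shrink or mergePool, whichever has the smaller bound, completes the proof. □

### 5.4 Lower bounds

We use the divergence decomposition [12, Lemma 15.1]. For two matrices and a common sequence of pools, the Kullback–Leibler divergence between the laws of the history equals the sum, over pairs, of the expected number of comparisons under the first matrix times the divergence between the two outcome distributions. For $|a|\le\frac14$, both $\mathrm{kl}(\frac12+a,\frac12-a)$ and $\mathrm{kl}(\frac12,\frac12+a)$ are at most $9a^2$.

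Our instances consist of $q$ *blocks* of $s$ epochs, with the whole pool replaced between blocks. Set

$$(q,s)=\begin{cases}\big(1,\ \lceil S/16\rceil\big)&\text{if }S<4K,\\ \big(\lfloor S/(4K)\rfloor,\ \lceil K/4\rceil\big)&\text{otherwise.}\end{cases}$$

Then

$$s\le K/2,\qquad S/32\le qs\le S,\qquad qK\ge N/10. \tag{3}$$

We make at most three changes between the epochs of a block and at most $2K$ between blocks, so there are at most $S$ changes. The last pool remains until time $T$.

Each block has *incumbents* $z_1,\dots,z_s$ and at least $K/2$ *challengers*. We say that $i$ beats $j$ *by* $a$ if $\Delta_{ij}=a$. An epoch of length $m$ has $2m$ *slots*, two for each comparison.

PROOF OF THE LOWER BOUNDS IN THEOREM 2. Consider one block with epochs of length $m$. For (c), the pool in epoch $e$ consists of $z_e$ and $K-1$ fixed challengers. For (b), it consists of $z_e,\dots,z_s$ and $K-s$ fixed challengers.

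Fix $\gamma\in[\Delta,\frac14]$. Under the matrix $\mathbf P_0$, earlier incumbents beat later ones by $\frac14$, incumbents beat challengers by $\gamma$, and challengers of lower index beat those of higher index by $\Delta$.

For an epoch $e$ and a challenger $i$, the matrix $\mathbf P_{e,i}$ differs only in that $i$ beats all other challengers by $\Delta$ and beats $z_e,\dots,z_s$ by $\gamma$. Thus $i$ is the winner from epoch $e$ onwards. All of these matrices are totally ordered.

If the expected regret in the block exceeds $\gamma m/8$ under one of them, it is $\Omega(K\gamma/\Delta^2)$ by A2. Suppose that it does not, and consider the event that incumbents fill at least half of the slots in epoch $e$. This event costs at least $\gamma m/2$ under $\mathbf P_{e,i}$, and its complement costs as much under $\mathbf P_0$. Its probability is therefore at most $\frac14$ under the former and at least $\frac34$ under the latter. So the divergence between the histories up to the end of epoch $e$ is at least $\mathrm{kl}(\frac34,\frac14)>\frac12$.

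Under $\mathbf P_0$, define the following expected numbers of comparisons of challenger $i$:

- $a_i$, with other challengers;
- $b_{e,i}$, with $z_e$ during epoch $e$;
- $f_i$, with incumbents other than the current winner.

The divergence decomposition gives $9\Delta^2a_i+9\gamma^2(b_{e,i}+f_i)\ge\frac12$. Averaging over $e$, with $b_i=\sum_eb_{e,i}$,

$$\Delta^2a_i+\frac{\gamma^2}sb_i+\gamma^2f_i\ge\frac1{18}.$$

The expected regret under $\mathbf P_0$ is at least $\sum_i(\gamma a_i/2+\gamma b_i/2+f_i/8)$, which is at least

$$\frac K{36}\min\Big\{\frac\gamma{2\Delta^2},\ \frac s{2\gamma},\ \frac1{8\gamma^2}\Big\}. \tag{4}$$

The three terms are the costs of matching the challengers with each other, testing them against each winner in turn, and testing them against a future winner. In (c) no future winner is present, so $f_i=0$ and the third term is absent.

Choose $\gamma=\min\{\Delta\sqrt s,\Delta^{2/3}\}$ in (b) and $\gamma=\min\{\Delta\sqrt s,\frac14\}$ in (c). The first term of (4) is then the smallest, so in every case some matrix yields regret $\Omega(K\gamma/\Delta^2)$. This proves (b), where $q=1$. Taking a single block with $s=1$ and $\gamma=\Delta$, which involves no changes, proves (a).

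For (c), choose the matrices of the blocks one after another. Once the earlier blocks are fixed, the algorithm acts on the next block as a randomized algorithm for a single block, so the bounds add up. By (3), $qK\sqrt s=\sqrt{K\cdot qs\cdot qK}=\Omega(\sqrt{KSN})$ and $qK=\Omega(N)$, which proves (c). □

The next proof uses short epochs, so that the algorithm has no time to learn whether the incumbent is the winner.

PROOF OF THE LOWER BOUND IN THEOREM 1. Let the epochs have length $m=\max\{1,\lfloor10^{-5}H/(qs)\rfloor\}$, and let $\gamma=10^{-2}\min\{1,\sqrt{K/m}\}$. From (3) and $\Delta\le10^{-2}$ we get

$$sm\Delta^2\le10^{-4}K,\qquad m\gamma^2\le10^{-4}K,\qquad\gamma\ge\max\Big\{\Delta,\ 10^{-2}\min\{1,\sqrt{KS/H}\}\Big\}.$$

The epochs completed by time $T$ cover at least $10^{-5}H/2$ time-steps. It is therefore enough to show that each of them has expected regret at least $\gamma m/3$ under a random instance.

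In each block, take $K-1$ challengers. Draw distinct challengers $y_1,\dots,y_s$ uniformly at random, and draw independent fair bits $\xi_1,\dots,\xi_s$. Order the challengers with $y_1,\dots,y_s$ first and the others by index, and let earlier ones beat later ones by $\Delta$. The pool in epoch $e$ consists of $z_e$ and all challengers except $y_1,\dots,y_{e-1}$. The incumbent $z_e$ beats these challengers by $\gamma$, except that $y_e$ beats $z_e$ by $\gamma$ if $\xi_e=1$. These preferences extend to a total order.

Fix $e$ and condition on all of the random choices except $y_e$ and $\xi_e$. Then $y_e$ is uniform over $K-s\ge K/2$ challengers, and the pools up to the end of epoch $e$ do not depend on it. Let $\mathbf Q$ be the matrix in which $\xi_e=0$ and these $K-s$ challengers come last, ordered by index. It does not depend on $y_e$.

The true matrix differs from $\mathbf Q$ only in comparisons of $y_e$ with other challengers and with $z_e$. The block has at most $sm$ comparisons between challengers, each involving two of them, and at most $m$ comparisons involving $z_e$. For either value of $\xi_e$, the divergence from $\mathbf Q$ up to the end of epoch $e$, averaged over $y_e$, is thus at most

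$$\frac2K\big(18\Delta^2sm+9\gamma^2m\big)\le0.0054 .$$

By Pinsker's and Jensen's inequalities, the average total variation distance is below $0.06$.

Let $\varphi$ be the fraction of the slots in epoch $e$ that are filled by $z_e$. The regret of the epoch is $\gamma m(1-\varphi)$ if $\xi_e=0$, and at least $\gamma m\varphi$ if $\xi_e=1$. Comparing both expectations with those under $\mathbf Q$ shows that the expected regret is at least $\frac{\gamma m}2(1-0.12)\ge\gamma m/3$. □

### 5.5 Unknown margin

PROOF OF THEOREM 3. (i) Grow and Find do not use $\Delta$. For the other algorithms, use guesses $\Delta'=\frac14,\frac18,\dots$, and in case (b) run whichever algorithm has the smaller bound for the current guess.

Call a match *inconclusive* if its winning frequency is within $\Delta'/2$ of $\frac12$. After such a match, halve the guess and restart from the current pool. Shrink restarts immediately, and mergePool restarts when the current round ends or is interrupted.

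In a good execution, conclusive matches are won by the better ranker. An inconclusive match implies $|\Delta_{ij}|\le\frac34\Delta'$, and hence $\Delta'>\Delta$. So all guesses are at least $\Delta/2$. There are $O(\log T)$ of them, since a completed match takes at least $1/\Delta'^2$ time-steps.

Our proofs used A1 only to ensure that the winner loses no match and to bound the cost of Find. Each run therefore has at most the regret bound for its guess, plus $\tilde O(K/\Delta)$ for Find. The runs of Shrink precede those of mergePool and together explore for $\tilde O(K/\Delta^2)$ time-steps, so A2 still applies. Summing over the runs proves (i).

(ii) Take one block of the construction for Theorem 2(c), with $s=\lfloor S/2\rfloor+1$ and $\gamma=\frac14$. That construction does not need $s\le K/2$, and it makes $2(s-1)\le S$ changes. Let all challengers be tied under $\mathbf P_0$, which then has margin $\frac14$. Under $\mathbf P_{e,i}$, let $i$ beat the other challengers by $\eta=1/(4\sqrt s)$.

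For large $m$, the expected regret is at most $\gamma m/8$ under each of these finitely many matrices. The derivation of (4) then applies with $\eta$ in place of $\Delta$ and without the third term. It gives regret at least $Ks/18$ under $\mathbf P_0$. □

## 6. RECENT DEVELOPMENTS

Three recent papers address neighboring questions. Wang and Ding [19] use knockout trees to obtain guarantees linear in the number of rankers, for both identification and regret. Saad, Thuot and Verzelen [14] show how comparisons among losers can reduce the number of samples needed to identify a Condorcet winner. Both papers consider a fixed pool. Our lower bounds give another reason to compare losers with each other: the results remain useful after the winner has left.

Zheng, Xu and Yang [22] study arriving arms with absolute feedback and measure regret against the best available arm. Theorem 2(a) treats arrivals with relative feedback.

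## 7. CONCLUSION

We studied online ranker evaluation when the pool changes and each pool has a Condorcet winner with a known margin. MergePool attains the minimax regret up to logarithmic factors by combining cheap screening with durable matches. For large pools that undergo many slow changes, the optimal regret per ranker is $1/\Delta$, $1/\Delta^{4/3}$ or $1/\Delta^2$, according to whether rankers arrive, depart or do both.

Two theoretical questions remain open. We do not know whether the rate $K/\Delta^{4/3}$ is attainable when departures come too quickly for A2 to hold; in that case we have only the bound of Theorem 1. We also assumed a schedule fixed in advance, whereas engineers may retire rankers in response to the evaluation itself. Finally, our constants were chosen to simplify the proofs, and an experimental comparison on learning to rank datasets is left to future work.
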